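\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Exa}[Lem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\widetilde}
\newcommand{\md}{\,\mathrm d}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Optimal draw-down stops of fixed size]{For which diffusions is a draw-down stop of fixed size optimal under an area bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The classic draw-down rule, or trailing stop, liquidates a reserve once it falls a fixed amount $d$ below its running maximum. Avram and Goreac let this amount depend on the maximum, and optimized barrier dividends under a bound on the area below the draw-down function. We ask the inverse question: when is the fixed amount already the best choice?

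We consider diffusions on the line with $\sigma^{\pm1}$ locally bounded and $\theta=\mu/\sigma^2$ locally Lipschitz. A size $d$ is called optimal at the discount rate $q>0$ if, for every starting point and barrier, it does at least as well as all Az\'ema--Yor rules with no larger area and no larger end values. Every size is optimal when the potential $p=\theta'+\theta^2+2q/\sigma^2$ is constant, as it is for Brownian motion with drift.

Our main result is that the optimality of two sizes $d_1<d_2$ forces $p$ to be constant if and only if $(d_2+d_1)/(d_2-d_1)$ is an integer. For every other pair, both sizes are optimal for some martingale with non-constant periodic volatility. For a single size, we parametrize all potentials satisfying the first-order condition, and prove optimality for an infinite-dimensional family of them. Finally, one size is optimal at three discount rates only for Brownian motion with drift and Bene\v s's diffusions, and two rates do not suffice.
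\end{abstract}

\maketitle
\tableofcontents

\section{A short review of draw-down stopping, and an inverse question}

{\bf Draw-down times.} Let $X$ be a diffusion on $\R$ with generator $\mathcal L=\frac12\sigma^2\partial^2+\mu\partial$, and let $\overline X$ be its running maximum.

\begin{Ass}
The volatility $\sigma$ is positive and Borel, $\sigma$ and $1/\sigma$ are locally bounded, and $\theta:=\mu/\sigma^2$ is locally Lipschitz. Discount rates $q$ are strictly positive.
\end{Ass}

This assumption is in force throughout. Functions equal almost everywhere are identified. Explosion plays no role, since $X$ will be stopped inside a compact interval.

A \emph{draw-down function} on $[a,b]$ is a continuous $D>0$ such that $y-D(y)$ is nondecreasing. It defines the Az\'ema--Yor time \cite{AY}
\[
\tau_D=\inf\{t\ge0:\overline X_t-X_t>D(\overline X_t)\}.
\]
The case $D\equiv d$ is the classic draw-down time of Taylor \cite{Tay} and Lehoczky \cite{Leh}, and we call $d$ its \emph{size}. See \cite{AVZ} for affine $D$, \cite{LLZ,ALL} for Markov processes with jumps, and \cite{LZ} for trading under a prescribed trailing stop.

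{\bf Dividends under an area bound.} Let $W_q(\cdot,y)$ be the solution of $\mathcal L\varphi=q\varphi$ with $\varphi(y)=0$ and $\varphi'(y)=1$. Put $\nu_q(x,y)=\partial_1W_q(x,y)/W_q(x,y)$, which is positive for $x>y$. Start from $X_0=\overline X_0=a$, pay out all surplus above a barrier $b$, and stop at the draw-down time of the reflected process. The expected discounted dividends are
\begin{equation}\label{V}
V_D^b(a)=\frac{\exp\big(-\int_a^b\nu_q(y,y-D(y))\md y\big)}{\nu_q(b,b-D(b))};
\end{equation}
see \cite{Leh}, \cite[Thm.~2.1]{ALL} and \cite[Sec.~3]{AG}. This formula is our only probabilistic input.

Avram and Goreac \cite{AG} measure risk by the area $\int_a^bD$ and maximize \eqref{V} when this area is bounded. On the arcs where their slope constraints are inactive, they find the \emph{structure equation}
\begin{equation}\label{str}
\partial_2\nu_q(y,y-D(y))=r,
\end{equation}
with a constant multiplier $r$.

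{\bf The inverse question.} We prescribe the simplest rule and look for the models in which it cannot be improved.

\begin{Def}\label{d:opt}
The size $d>0$ is \emph{optimal} at rate $q$ if, for all $a<b$, the constant function $d$ maximizes \eqref{V} among the draw-down functions satisfying
\[
\int_a^bD(y)\md y\le d\,(b-a),\qquad D(a)\le d,\qquad D(b)\le d .
\]
\end{Def}

\begin{Rem}
In \cite{AG}, $b$ and $D(b)$ are free and $D$ is required to be nondecreasing. We bound $D(b)$ because otherwise no size is ever optimal: on a short interval, a small upward tilt about the midpoint improves \eqref{V}. Once $D(b)$ is bounded, nondecreasing competitors lie below $d$ and lose trivially, so we admit all draw-down functions. The first-order condition remains \eqref{str}.
\end{Rem}

{\bf The answers.} Optimality depends only on the \emph{potential}
\begin{equation}\label{pot}
p=\theta'+\theta^2+\frac{2q}{\sigma^2},
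\end{equation}
and all sizes are optimal if $p$ is constant. We determine how much optimality is needed for a converse.
\begin{enumerate}
\item One size is not enough. The potentials for which $D\equiv d$ solves \eqref{str} on $\R$ are parametrized by their restrictions to $(0,d)$, subject to one scalar equation and two open conditions. The size is optimal at least when the restriction is close to a positive constant (Theorem \ref{t:one}).
\item Two optimal sizes $d_1<d_2$ force a constant potential exactly when $(d_2+d_1)/(d_2-d_1)$ is an integer (Theorem \ref{t:two}), that is, when
\[
\frac{d_2}{d_1}\in\Big\{3,\ 2,\ \frac53,\ \frac32,\ \frac75,\ \frac43,\ \dots\Big\}.
\]
\item One size optimal at three rates forces a constant volatility, and a drift which is constant or a hyperbolic tangent. Two rates do not (Theorem \ref{t:three}).
\end{enumerate}
The second statement resembles the two-radius theorems of Delsarte and Zalcman for mean values \cite{Zal}. In those theorems at most countably many ratios fail, whereas here only countably many succeed.

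{\bf Related work.} The closest characterization that we know in draw-down theory is due to Mayerhofer \cite{May}: the maximum before the draw-down time is exponential for \emph{every} size if and only if $\theta$ is constant. That condition is linear in the scale function and does not involve optimization.

Our first-order condition has appeared in geometry. It says that the plane curve formed by two solutions of $u''=pu$ is \emph{self-B\"acklund} in the sense of Bialy, Bor and Tabachnikov \cite{BBT}, who study a centroaffine version of Ulam's floating body problem. They work mainly with closed curves, for which $p$ is periodic and all solutions oscillate. They prove rigidity for the rotation numbers $\pi/3$ and $\pi/4$ and flexibility for $\pi/2$. Following Wegner's work on Ulam's problem \cite{Weg}, they also build examples from Lam\'e's equation. Diffusions lead to the non-oscillatory case, and we assume neither periodicity nor any bound at infinity.

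The condition also makes $p(\cdot+d)$ a Darboux transform of $p$. Fern\'andez, Mielnik, Rosas-Ortiz and Samsonov \cite{FMRS} showed that Lam\'e potentials admit a continuum of such displacements, and that three displacements with zero sum force a Weierstrass potential. Lemma \ref{l:dar} below and the use of Lam\'e's equation come from these works and from \cite{Tab}. To our knowledge, the three theorems are new in these settings as well.

{\bf Contents.} Section \ref{s:str} rewrites the structure equation in terms of $p$. Section \ref{s:one} treats one size. Section \ref{s:two} proves rigidity for two sizes, and Section \ref{s:lame} gives the counterexamples for all remaining ratios. Section \ref{s:three} varies the discount rate.

\section{The structure equation for a constant draw-down}\label{s:str}

For $p\in L^\infty_{\rm loc}$, a \emph{solution} will mean a $C^1$ function $u$, with $u'$ locally Lipschitz, such that
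\begin{equation}\label{sch}
u''=pu .
\end{equation}
Let $S(\cdot,y)$ be the solution with value $0$ and slope $1$ at $y$. Then $S(x,y)=-S(y,x)$. If $v$ is a positive solution and $h'=v^{-2}$, then
\begin{equation}\label{Svh}
S(x,y)=v(x)v(y)\big(h(x)-h(y)\big).
\end{equation}

\begin{Lem}\label{l:pot}
Fix $q>0$.

A) A function $p\in L^\infty_{\rm loc}(\R)$ is the potential of some diffusion if and only if \eqref{sch} has two linearly independent positive solutions. In that case $v$ can be chosen in \eqref{Svh} so that $h$ is bounded.

B) For any diffusion with potential $p$, we have $\partial_2\nu_q(x,y)=S(x,y)^{-2}$ for $y<x$.
\end{Lem}

\begin{proof}
A) Let $\Theta'=\theta$. The equation $\mathcal L\varphi=q\varphi$ is equivalent to \eqref{sch} for $u=e^\Theta\varphi$. The increasing and decreasing $q$-harmonic functions thus give two independent positive solutions.

Conversely, let $u_1,u_2$ be positive solutions with $u_1'u_2-u_1u_2'=1$. Then $g=\sqrt{u_1u_2}$ satisfies $g''/g=p-1/(4g^4)$, so $\theta=g'/g$ and $\sigma^2=8qg^4$ yield \eqref{pot}. For the last assertion take $v=u_1+u_2$ and $h=u_1/v$.

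B) Since $W_q(x,y)=e^{\Theta(y)-\Theta(x)}S(x,y)$, formula \eqref{Svh} gives
\[
\nu_q(x,y)=\frac{v'(x)}{v(x)}-\theta(x)+\frac{h'(x)}{h(x)-h(y)} .
\]
Differentiate in $y$.
\end{proof}

We reserve the word \emph{potential} for the functions described in A). By B), the constant $D\equiv d$ solves \eqref{str} on $\R$ exactly when $d$ is balanced in the following sense, and then $r=c^{-2}$.

\begin{Def}
The size $d$ is \emph{balanced} for $p\in L^\infty_{\rm loc}(\R)$ if there is $c>0$ such that $S(x+d,x)=c$ for all $x\in\R$.
\end{Def}

\begin{Lem}\label{l:opt}
Let $p$ be the potential of $X$ at rate $q$.

A) An optimal size is balanced.

B) A balanced size is optimal if $S(x,\cdot)$ is decreasing on $(-\infty,x]$ for every $x$. This holds in particular if $p\ge0$.
\end{Lem}

\begin{proof}
A) Let $\chi\in C_c^\infty(a,b)$ have integral zero. The function $d+\epsilon\chi$ is a competitor in Definition \ref{d:opt} for small $|\epsilon|$. Differentiating the logarithm of \eqref{V} at $\epsilon=0$ gives $\int\chi(y)S(y,y-d)^{-2}\md y=0$. Hence $S(y,y-d)$ is constant.

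B) By Lemma \ref{l:pot}, the function $z\mapsto\nu_q(y,y-z)$ is decreasing and convex, with slope $-c^{-2}$ at $z=d$. Thus
\[
\nu_q(y,y-D(y))\ge\nu_q(y,y-d)-c^{-2}(D(y)-d).
\]
Integrating and using the area bound, we see that the constant $d$ maximizes the numerator of \eqref{V}. It also minimizes the denominator, because $D(b)\le d$. If $p\ge0$, then $S(x,\cdot)$ is convex on $(-\infty,x]$ with slope $-1$ at $x$, so it is decreasing there.
\end{proof}

A constant potential equals $k^2$ for some $k>0$, by Lemma \ref{l:pot}. Then $S(x,y)=k^{-1}\sinh k(x-y)$, and every size is optimal.

Write $\T u=u(\cdot+d)$. When $S(x+d,x)>0$, the functions
\[
\phi_0^x=\frac{S(x+d,\cdot)}{S(x+d,x)},\qquad \phi_1^x=\frac{S(\cdot,x)}{S(x+d,x)}
\]
are the solutions with boundary values $(1,0)$ and $(0,1)$ on the window $[x,x+d]$, and
\begin{equation}\label{dlog}
\frac{\mathrm d}{\mathrm dx}\log S(x+d,x)=(\phi_0^x)'(x)+(\phi_1^x)'(x+d).
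\end{equation}
The next lemma is the Darboux transformation; compare \cite[Lem.~2.1]{BBT}.

\begin{Lem}\label{l:dar}
Let $p\in L^\infty_{\rm loc}$.

A) Suppose that $d$ is balanced, with constant $c$. Then $f(x):=-(\phi_0^x)'(x)=(\phi_1^x)'(x+d)$ is locally Lipschitz, every solution satisfies
\begin{equation}\label{sys}
u'=-fu+\T u/c,\qquad \T u'=f\T u-u/c,
\end{equation}
and
\begin{equation}\label{ric}
p=f^2-f'-c^{-2},\qquad \T p=f^2+f'-c^{-2}.
\end{equation}

B) Suppose that $c>0$ and a locally Lipschitz $f$ satisfy \eqref{ric} on an interval $I$. For each solution $u$, the function $U=c(u'+fu)$ satisfies $U'=fU-u/c$ and $U''=\T pU$ on $I$. The map $u\mapsto U$ preserves Wronskians. If $U=\T u$ for all $u$, then $S(x+d,x)=c$ on $I$.
\end{Lem}

\begin{proof}
A) The two expressions for $f$ agree by \eqref{dlog}. Differentiating $u=u(x)\phi_0^x+u(x+d)\phi_1^x$ at the ends of the window gives \eqref{sys}. Taking $u$ nonzero near a given point shows that $f$ is locally Lipschitz. Differentiating \eqref{sys} gives \eqref{ric}.

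B) The equations for $U$ follow by differentiation, and the first one gives $U_1'U_2-U_1U_2'=u_1'u_2-u_1u_2'$. For the last assertion take $u=S(\cdot,x)$.
\end{proof}

\section{One size: the potential is determined by a single window}\label{s:one}

In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,d)$, and $\phi_i=\phi_i^0$.

\begin{Thm}\label{t:one}
Fix $d,q>0$.

A) Restriction to $(0,d)$ is a bijection from the potentials for which $d$ is balanced onto the functions $p\in L^\infty(0,d)$ such that
\begin{enumerate}
\item[(a)] $S(\cdot,0)>0$ on $(0,d]$;
\item[(b)] $\phi_0'(0)+\phi_1'(d)=0$;
\item[(c)] $\langle\phi_0,\phi_1\rangle+\|\phi_0\|\,\|\phi_1\|<\frac12S(d,0)$.
\end{enumerate}

B) For every $k>0$ there is $\epsilon>0$ such that each $p\in L^\infty(0,d)$ with $\|p-k^2\|<\epsilon$ satisfies (a) and (c). If such a $p$ also satisfies (b), then $d$ is optimal for every diffusion whose potential is the extension given by A).
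\end{Thm}

Condition (b) holds whenever $p$ is symmetric about $d/2$. Part B) therefore yields an infinite-dimensional family of potentials for which $d$ is optimal.

\subsection{Extending a window}
A potential for which $d$ is balanced satisfies (a) by \eqref{Svh} and (b) by \eqref{dlog}. Conversely, let $p\in L^\infty(0,d)$ satisfy (a) and (b), and put $c=S(d,0)$. We show that $p$ has a unique extension in $L^\infty_{\rm loc}(\R)$ for which $d$ is balanced.

By (a) and Sturm's separation theorem, $S(x,y)>0$ for $0\le y<x\le d$. Let $\psi$ solve $\psi''=(p+c^{-2})\psi$ with $\psi(0)=1$ and $\psi'(0)=\phi_0'(0)$. Then
\[
\psi(x)=\phi_0(x)+c^{-2}\int_0^xS(x,y)\psi(y)\md y ,
\]
so $\psi$ cannot have a first zero in $[0,d]$. Hence $f=-\psi'/\psi$ is Lipschitz on $[0,d]$. It is the unique solution of the first equation in \eqref{ric} with $f(0)=-\phi_0'(0)$. Define $p$ on $(d,2d)$ by $\T p=p+2f'$. By Lemma \ref{l:dar} A), no other choice is possible.

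Let $u$ be a solution on $[0,2d]$. Condition (b) shows that \eqref{sys} holds at the point $0$. Consequently $U=c(u'+fu)$ and $\T u$ have the same value and slope at $0$, and Lemma \ref{l:dar} B) gives $U=\T u$ on $[0,d]$. Thus $S(x+d,x)=c$ for $x\in[0,d]$.

By \eqref{dlog} at $x=d$, condition (b) holds on the window $[d,2d]$. The set of $x\in[0,d]$ for which $S(\cdot,x)>0$ on $(x,x+d]$ is relatively open. It is also closed, because zeros of nontrivial solutions are simple and $S(x+d,x)=c>0$. So (a) holds on $[d,2d]$ as well, and the construction can be repeated indefinitely. Conditions (a) and (b) are invariant under $x\mapsto d-x$, which gives the unique extension to the left.

\subsection{Deciding whether the extension comes from a diffusion}
By \eqref{sys}, $c(u\T u)'=\T u^2-u^2$. Hence the quadratic form on solutions
\[
Q(u)=\int_x^{x+d}u(y)^2\md y-c\,u(x)u(x+d)
\]
does not depend on $x$. Taking $x=0$,
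\[
Q(\alpha\phi_0+\beta\phi_1)=\alpha^2\|\phi_0\|^2+\beta^2\|\phi_1\|^2-\alpha\beta\big(c-2\langle\phi_0,\phi_1\rangle\big).
\]
The Cauchy--Schwarz inequality gives $c-2\langle\phi_0,\phi_1\rangle>-2\|\phi_0\|\|\phi_1\|$. Therefore $Q$ takes a negative value if and only if (c) holds.

If $Q(u)<0$, then $u$ has no zero. The set $\{Q<0\}$ is open and symmetric, so under (c) it contains two independent positive solutions. By Lemma \ref{l:pot}, the extension is then a potential.

Conversely, suppose that the extension is a potential, and choose $v,h$ in \eqref{Svh} with $h$ bounded. Balance reads
\[
v(y)^2\big(h(y)-h(y-d)\big)^2=c^2h'(y-d).
\]
The polynomial $R(t)=Q(v\cdot(h-t))$ has degree at most two. Computing $Q$ on the window $[x,x+d]$, where $h(y-d)\le h(x)\le h(y)$, we find
\[
0<R(h(x))=\int_x^{x+d}v(y)^2\big(h(y)-h(x)\big)^2\md y\le c^2\big(h(x)-h(x-d)\big).
\]
The right side tends to $0$ as $x\to\pm\infty$. So $R$ vanishes at $h(-\infty)$ and $h(+\infty)$ and is positive between them. Its leading coefficient $Q(v)$ is therefore negative, and (c) holds. This proves A).

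\subsection{Optimality near a constant potential}
The constant $k^2$ satisfies (a) and (c) by part A). Solutions with given Cauchy data depend on $p\in L^2(0,d)$ in a locally Lipschitz way in $C^1[0,d]$, so (a) and (c) persist near $k^2$. Assume also (b), extend $p$, and put
\[
n(x)=\|p(x+\cdot)-k^2\|,\qquad n_0=n(0).
\]
We first show that $n$ stays small on the whole line. Constants below depend only on $k$ and $d$.

Let $m=(k^2+c^{-2})^{1/2}$ and $m_0=k\coth kd$, so that $m=m_0+O(n_0)$. By \eqref{ric},
\[
(n^2)'=(\T p-k^2)^2-(p-k^2)^2=4f'(f^2-m^2).
\]
This gives a sliding-window form of the quadratic Korteweg--de Vries invariant:
\begin{equation}\label{cons}
n^2-\tfrac43(f-m)^2(f+2m)\quad\text{is constant.}
\end{equation}
Let $\bar\phi_1(y)=\sinh ky/\sinh kd$ and $\bar\phi_0(y)=\bar\phi_1(d-y)$. For $i=0,1$, Green's identity gives
\[
f(x)-m_0=\int_0^d\big(p(x+y)-k^2\big)\phi_i^x(x+y)\bar\phi_i(y)\md y .
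\]
Adding the two identities and applying the Cauchy--Schwarz inequality, we get, wherever $n$ is small,
\[
4m_0(f-m_0)^2\le\vartheta n^2+O(n^3),\qquad \vartheta:=m_0\|\bar\phi_0^2+\bar\phi_1^2\|^2 .
\]
By convexity $\bar\phi_0+\bar\phi_1\le1$, whence
\[
\vartheta\le m_0\int_0^d(\bar\phi_0^2+\bar\phi_1^2)=1-\frac{kd\coth kd-1}{\sinh^2kd}<1 .
\]
The constant in \eqref{cons} is $O(n_0^2)$. Thus, wherever $n$ is small,
\[
(1-\vartheta)n^2\le C(n^3+nn_0+n_0^2).
\]
Given a sufficiently small $\epsilon_1>0$, this excludes the value $n=\epsilon_1$ once $n_0$ is small enough. By continuity, $n<\epsilon_1$ on $\R$.

Consider now the cone $\mathcal C$ of nonzero Cauchy data with $u\ge0$ and $-u'\ge ku/2$. When $p=k^2$, a solution with data in $\mathcal C$ at the right end of a window has $u'<0$ on the closed window, and its data at the left end lie in the interior of $\mathcal C$. The normalized data form a compact set, so the same holds on every window for our $p$, if $\epsilon_1$ is small. Starting from the data $(0,-1)$ at $x$ and moving left window by window, we see that $S(x,\cdot)$ decreases on $(-\infty,x]$. Lemma \ref{l:opt} B) completes the proof of Theorem \ref{t:one}. \qed

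\section{Two sizes: rigidity when their difference divides their sum}\label{s:two}

\begin{Thm}\label{t:two}
Fix $q>0$ and $0<d_1<d_2$, and put $N=(d_2+d_1)/(d_2-d_1)$.

A) If $N$ is an integer and both sizes are optimal at rate $q$, or merely balanced, then the potential is constant. Every size is then optimal at rate $q$.

B) If $N$ is not an integer, there is a non-constant, positive, periodic, real-analytic $\sigma$ such that both sizes are optimal at rate $q$ for the martingale $\mathrm dX_t=\sigma(X_t)\md B_t$.
\end{Thm}

\begin{Exa}
For a driftless diffusion, $p=2q/\sigma^2$. If the sizes $1$ and $2$ are optimal, the volatility is therefore constant. The same conclusion holds for the pairs $(1,3)$, $(2,3)$ and $(3,5)$. It fails for $(1,4)$, $(2,5)$ and $(1,\sqrt2)$.
\end{Exa}

We prove A) here and B) in the next section. The proof is a maximum principle. To avoid conditions at infinity we exhaust the line by bounded intervals, as in Ahlfors's proof of the Schwarz lemma \cite{Ahl}.

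\subsection{A four-point identity}
Let $d_1,d_2$ be balanced with constants $c_1,c_2$, and let $N$ be an integer. Put $\lambda=c_2/c_1$ and $\delta=d_2-d_1$. Choose $v,h$ in \eqref{Svh} with $h$ bounded. For an interval $J=(\ell_-,\ell_+)$, possibly equal to $\R$, define
\[
w_+=v\cdot(h-h(\ell_-)),\qquad w_-=v\cdot(h(\ell_+)-h),\qquad F_J=\tfrac12\log\frac{w_+}{w_-}.
\]
The functions $w_\pm$ are solutions on $\R$, and $J$ is the set where both are positive. The map $F_J$ is an increasing $C^1$ diffeomorphism of $J$ onto $\R$. Its derivative is a constant multiple of $1/(w_+w_-)$, and
\begin{equation}\label{SF}
S(x,y)=\frac{\sinh(F_J(x)-F_J(y))}{\sqrt{F_J'(x)F_J'(y)}},\qquad x,y\in J .
\end{equation}
When $y$ and $y+\delta$ belong to $J$, set
\[
\Delta=\Delta_J(y)=F_J(y+\delta)-F_J(y)>0,\qquad
\eta=\eta_J(y)=\sqrt{\frac{F_J'(y)}{F_J'(y+\delta)}} .
\]
Then $w_\pm(y+\delta)=\eta e^{\pm\Delta}w_\pm(y)$.

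Consider the points
\[
x_0=y-d_1,\qquad x_1=y,\qquad x_2=y+\delta,\qquad x_3=y+d_2 .
\]
They satisfy $x_1-x_0=x_3-x_2=d_1$, $x_2-x_0=x_3-x_1=d_2$ and $x_3-x_0=N\delta$. Every solution obeys
\[
S(x_2,x_1)u(x_0)-S(x_2,x_0)u(x_1)+S(x_1,x_0)u(x_2)=0,
\]
and the same identity holds for $x_1,x_2,x_3$. With $s=S(x_2,x_1)>0$, we obtain
\[
w_\pm(x_0)=\frac{c_1}s\big(\lambda-\eta e^{\pm\Delta}\big)w_\pm(x_1),\qquad
w_\pm(x_3)=\frac{c_1}s\big(\lambda-\eta^{-1}e^{\mp\Delta}\big)w_\pm(x_2).
\]
In particular,
\begin{equation}\label{inJ}
x_0,x_3\in J\iff e^\Delta\max(\eta,\eta^{-1})<\lambda .
\end{equation}
When this holds,
\begin{equation}\label{A}
F_J(x_1)-F_J(x_0)=A(\Delta,\eta):=\frac12\log\frac{\lambda-\eta e^{-\Delta}}{\lambda-\eta e^{\Delta}},
\end{equation}
and similarly $F_J(x_3)-F_J(x_2)=A(\Delta,\eta^{-1})$. Since $N$ is an integer, $F_J(x_3)-F_J(x_0)$ can also be cut into $N$ increments over steps of length $\delta$. Hence
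\begin{equation}\label{four}
\sum_{i=0}^{N-1}\Delta_J(x_0+i\delta)=\Delta+A(\Delta,\eta)+A(\Delta,\eta^{-1}).
\end{equation}
For $\eta=1$ and $0<\Delta<\log\lambda$, the right side equals
\[
\Psi(\Delta)=\Delta+2\sum_{j\ge1}\frac{\sinh j\Delta}{j\lambda^j}.
\]
The series shows that $\Psi(\Delta)/\Delta$ is strictly increasing.

\subsection{The maximum principle}
Take first $J=\R$, and write $F=F_\R$. By \eqref{inJ}, $M:=\sup\Delta_\R$ lies in $(0,\log\lambda]$. As a function of $t=F(y)\in\R$, the increment $\Delta_\R$ is bounded and $C^1$, with derivative $\eta^{-2}-1$. Maximizing $\Delta_\R-\epsilon\sqrt{1+t^2}$ and letting $\epsilon\downarrow0$ gives a sequence along which $\Delta\to M$ and $\eta\to1$. The left side of \eqref{four} is at most $NM$. If $M$ were $\log\lambda$, the right side would tend to infinity. Therefore
\begin{equation}\label{up}
M<\log\lambda,\qquad \Psi(M)\le NM .
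\end{equation}

Next let $J$ be bounded, of length greater than $\delta$. The function $\Delta_J$ tends to $+\infty$ at both ends of its domain $(\ell_-,\ell_+-\delta)$. It attains a minimum $M_J>0$, and $\eta=1$ at the minimizer. Suppose that $M_J<M$. Then \eqref{inJ} holds at the minimizer, and \eqref{four} gives $\Psi(M_J)\ge NM_J$. This contradicts
\[
\frac{\Psi(M_J)}{M_J}<\frac{\Psi(M)}M\le N .
\]
Thus $\Delta_J\ge M$. As $J\uparrow\R$ we have $F_J\to F$ pointwise, so $\Delta_\R\equiv M$, and hence $\eta_\R\equiv1$.

By \eqref{A}, $F(y)-F(y-d_1)$ equals the constant $A(M,1)$. So $F'$ has period $d_1$, and \eqref{SF} becomes $c_1=\sinh A(M,1)/F'(y)$. Hence $F'$ is a constant $k$. The solutions $w_\pm$ are then multiples of $e^{\pm kx}$, and $p=k^2$. This proves Theorem \ref{t:two} A). \qed

\section{Lam\'e diffusions: all other pairs of sizes}\label{s:lame}

\subsection{Balanced sizes of a Lam\'e potential}
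Let $\sn,\cn,\dn$ be Jacobi's elliptic functions with parameter (squared modulus) $\varepsilon$, and let $\cs=\cn/\sn$. For $k>0$ and $0\le\varepsilon<\min(1,k^2)$, put
\begin{equation}\label{lame}
p(x)=k^2-\varepsilon+2\varepsilon\sn^2x .
\end{equation}
This function is positive and periodic, and it is non-constant if $\varepsilon>0$. By positivity, the monodromy matrix has trace greater than $2$ and nontrivial solutions have at most one zero. Hence there are positive Floquet solutions $u_\pm$ with distinct multipliers, normalized by $u_\pm(0)=1$. They depend smoothly on $(k,\varepsilon)$, and equal $e^{\pm kx}$ when $\varepsilon=0$.

For $d>0$ with $k<\cs d<\infty$, we use the Darboux displacement of \cite{FMRS} in Jacobi's notation:
\[
f(x)=\frac{\cn d\,\dn d}{\sn d}+\varepsilon\sn d\,\sn x\,\sn(x+d),\qquad c=(\cs^2d-k^2)^{-1/2}.
\]
With $s_0=\sn x$ and $s_1=\sn(x+d)$, the addition theorem gives
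\[
(s_0s_1)'\sn d=s_1^2-s_0^2,\qquad
s_0^2+s_1^2-2s_0s_1\cn d\,\dn d=(1+\varepsilon s_0^2s_1^2)\sn^2d .
\]
It follows that
\[
f'=\varepsilon(s_1^2-s_0^2),\qquad f^2=\varepsilon(s_0^2+s_1^2)+\cs^2d-\varepsilon ,
\]
so \eqref{ric} holds on $\R$.

By Lemma \ref{l:dar} B), the map $(Tu)(x)=c\,(u'+fu)(x-d)$ acts on the space of solutions and has determinant $1$. It commutes with translation by the period of $\sn^2$, which is also a period of $f$. Consequently
\[
Tu_\pm=z^{\pm1}u_\pm,\qquad z=z(d,k,\varepsilon)=\frac{c\,(u_+'(0)+f(0))}{u_+(d)} .
\]
If $z=1$, then $T$ is the identity and $d$ is balanced. Since $p>0$, the size $d$ is then optimal.

For $\varepsilon=0$, on each interval $j\pi<d<j\pi+\arctan(1/k)$ with $j\ge1$, we have
\[
\log z=\artanh(k\tan d)-kd,\qquad
\partial_d\log z=\frac{k(1+\tan^2d)}{1-k^2\tan^2d}-k>0 .
\]
Here $\log z$ increases from $-kj\pi$ to $+\infty$, so it has a single zero $t_j(k)$, which is simple. From $k\tan t_j=\tanh kt_j$ we get, for fixed $k$,
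\begin{equation}\label{asy}
t_j(k)=j\pi+\arctan(1/k)+o(1),\qquad j\to\infty .
\end{equation}
Fix $j$ and a compact range of $k$. By the implicit function theorem, $t_j(k)$ continues for small $\varepsilon$ to a continuous family $t_j(k,\varepsilon)$ of balanced sizes of \eqref{lame}.

\subsection{Matching a prescribed ratio}
Let $\rho=d_2/d_1$, and suppose that $N$ is not an integer. We claim that there are a number $\xi$ and a sequence of pairs of integers $i,j\to\infty$ such that
\[
j-\rho i\to\xi,\qquad 0<\xi<\frac{\rho-1}2 .
\]
If $\rho$ is irrational, any $\xi$ in this range works, by density. Otherwise write $\rho=m/n$ in lowest terms. Since $N=1+2n/(m-n)$ is not an integer, $m-n\ge3$. Then $\xi=1/n$ lies in the required range, and $nj-mi=1$ has arbitrarily large solutions. This proves the claim.

By \eqref{asy}, along this sequence
\[
t_j(k)-\rho\,t_i(k)\longrightarrow\pi\xi-(\rho-1)\arctan(1/k).
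\]
The limit is negative at some small $k_1$ and positive at some large $k_2$. Fix a pair $(i,j)$ for which $t_j-\rho t_i$ has these signs at $k_1$ and $k_2$. Then fix $\varepsilon\in(0,\min(1,k_1^2))$ so small that both continuations exist on $[k_1,k_2]$ and the signs persist. By the intermediate value theorem,
\[
t_j(k,\varepsilon)=\rho\,t_i(k,\varepsilon)\quad\text{for some }k\in(k_1,k_2).
\]

Replacing $p$ by $\kappa^2p(\kappa\,\cdot)$ divides all balanced sizes by $\kappa$. With $\kappa=t_i(k,\varepsilon)/d_1$, both $d_1$ and $d_2$ are thus balanced for the driftless diffusion with
\[
\sigma^2(x)=\frac{2q}{\kappa^2\big(k^2-\varepsilon+2\varepsilon\sn^2\kappa x\big)} .
\]
They are optimal by Lemma \ref{l:opt} B). This proves Theorem \ref{t:two} B). \qed

\section{Back to one size: three discount rates force a constant volatility}\label{s:three}

\begin{Thm}\label{t:three}
Fix $d>0$.

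A) The size $d$ is optimal at three distinct rates if and only if $\sigma$ is constant and either $\mu$ is constant or
\[
\mu(x)=\sigma^2k\tanh k(x-x_0)\quad\text{for some }k>0,\ x_0\in\R .
\]
In that case every size is optimal at every rate.

B) For any two rates $q_1>q_2>0$, there is a diffusion with non-constant volatility for which $d$ is optimal at both.
\end{Thm}

The drifts in A) are those known from Bene\v s's filtering example \cite{Ben}.

\begin{proof}
A) The listed diffusions have a constant potential at every rate, so all their sizes are optimal.

Conversely, let $d$ be balanced at the rates $q_1>q_2>q_3$. Write $q_2=\alpha q_1+\beta q_3$ with $\alpha,\beta>0$ and $\alpha+\beta=1$. For a triple $(a_i)$, put $[a_i]=\alpha a_1-a_2+\beta a_3$. Let $p_i$ be the three potentials and $f_i$ the corresponding functions from Lemma \ref{l:dar}. Since $[p_i]=0$, subtracting and adding the equations \eqref{ric} shows that $[f_i]$ and $[f_i^2]$ are constant.

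The Dirichlet principle applies because positive solutions exist, and it gives
\[
f_i(x)=\min\Big\{\int_x^{x+d}(\phi'^2+p_i\phi^2):\ \phi(x)=1,\ \phi(x+d)=0\Big\}.
\]
The functional is affine and strictly increasing in the rate, and its unique minimizer changes with the rate. Hence
\[
f_1>f_2>f_3,\qquad \gamma:=-[f_i]>0 .
\]
Put $w=f_1-f_3>0$. From $\alpha f_1^2+\beta f_3^2=(f_2-\gamma)^2+\alpha\beta w^2$ we see that
\begin{equation}\label{par}
2\gamma f_2-\alpha\beta w^2\quad\text{is constant.}
\end{equation}

Let $g_i=\T f_i+f_i$, $e_i=\T f_i-f_i$ and $E=e_1-e_3=\T w-w$. Equating the two expressions for $\T p_i$ supplied by \eqref{ric} gives
\[
g_i'=e_ig_i,
\]
which is the dressing chain of \cite{VS}. We have $[e_i]=0$, and differentiating the constant $[g_i]$ gives $[e_ig_i]=0$. Moreover $[g_i^2+e_i^2]=2[f_i^2]+2[\T f_i^2]$ is constant, and $[e_i^2]=\alpha\beta E^2$. Differentiating, we find almost everywhere
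\[
\alpha\beta EE'=-[e_ig_i^2]=-[e_i(g_i-g_1)(g_i-g_3)]=-e_2(g_1-g_2)(g_2-g_3).
\]
By \eqref{par}, $2\gamma e_2=\alpha\beta E(g_1-g_3)$. Therefore, almost everywhere on $\{E\ne0\}$,
\[
E'=-\frac{(g_1-g_2)(g_2-g_3)(g_1-g_3)}{2\gamma}<0 .
\]
If $E(x)<0$ at some point, then $E\le E(x)$ on $[x,\infty)$, and $w(x+nd)\to-\infty$. If $E(x)>0$, then $E\ge E(x)$ on $(-\infty,x]$, and $w(x-nd)\to-\infty$. Both conclusions contradict $w>0$.

So $E\equiv0$ and $e_2\equiv0$, and $2f_2=g_2$ is constant. By \eqref{par}, $w$ is constant, and hence so are $f_1$ and $f_3$. By \eqref{ric}, all the $p_i$ are constant. Thus $\sigma$ is constant and $\theta'+\theta^2$ equals a constant $C$. The function $\exp\Theta$ is a positive solution of $u''=Cu$ on $\R$. It is therefore a multiple of an exponential, possibly constant, or of $\cosh k(x-x_0)$. This gives the stated drifts.

B) Take $k=1$ and a small $\varepsilon>0$ in \eqref{lame}, and rescale the size $t_1(1,\varepsilon)$ to $d$. We obtain a non-constant positive potential $p_2$ for which $d$ is optimal and $\max p_2<(q_1/q_2)\min p_2$. Choose a constant $p_1$ strictly between these two numbers, and set
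\[
\sigma^2=\frac{2(q_1-q_2)}{p_1-p_2},\qquad p_0=\frac{q_1p_2-q_2p_1}{q_1-q_2}>0 .
\]
The solution of $u''=p_0u$ with $u(0)=1$ and $u'(0)=0$ is positive. With $\theta=u'/u$, the potential at rate $q_i$ is $p_0+2q_i/\sigma^2=p_i$ for $i=1,2$. So $d$ is optimal at both rates, while $\sigma$ is not constant.
\end{proof}

\begin{Rem}
Theorem \ref{t:one} A) classifies the first-order condition. We have proved this condition sufficient for nonnegative potentials and for windows close to a positive constant, and we do not claim it sufficient in general. Theorems \ref{t:two} and \ref{t:three} hold with either notion, since their rigidity statements use only balance and their counterexamples are optimal.
\end{Rem}

\end{document}
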